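# SOLVABILITY OF MARGUERRE–VON KÁRMÁN EQUATIONS WITH FREE EDGES FOR LARGE FORCES AND POSITIVE POISSON RATIO

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a von Kármán plate, or a Marguerre–von Kármán shallow shell, over a bounded Lipschitz domain with clamped, simply supported and free edges. When an edge is free, large horizontal forces can make the energy unbounded below, and the known existence theorems restrict these forces. We remove this restriction. Suppose that the Poisson ratio lies in $(0,1)$, that the supports exclude rigid vertical displacements, and that the function defining the middle surface satisfies the geometric boundary conditions. Then a weak solution exists for all dead forces whose horizontal part is balanced, and it can be chosen bounded on bounded sets of data. In particular, the generalized von Kármán and Marguerre–von Kármán equations need no smallness assumption. The proof rests on a new estimate: at equilibrium, the deflection is bounded by a subquadratic power of the membrane stress. Bounded solvability fails when the Poisson ratio is zero. As an application, we obtain optimal controls and necessary optimality conditions for quadratic costs, without uniqueness of the state.

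2020 *Mathematics subject classification*: primary 74K25; secondary 74K20, 35J58, 58E05, 49J20.

*Keywords and phrases*: generalized Marguerre–von Kármán equations, free edge, noncoercive energy, quasiregular mapping, optimal control.

## 1. Introduction

The von Kármán equations describe the large deflections of a thin elastic plate, and the Marguerre–von Kármán equations extend them to shallow shells [7, 12]. When the whole edge is clamped, both systems have a solution for all forces. We refer to Berger [3] and Knightly [18] for plates, and to Rao [23] for shells. The underlying reason is geometric: a plate clamped along its whole edge cannot bend without stretching.

This reason disappears when a part of the edge is free. Hlaváček and Naumann [15] and John and Nečas [16] treated mixed boundary conditions under hypotheses on the lateral forces which restore coercivity. Ciarlet and Gratie [8] and Gratie [14] derived the corresponding models from three-dimensional elasticity and called them the *generalized* von Kármán and Marguerre–von Kármán equations. The existence theorems for these models [9–11] assume that the lateral forces are small. The classical theorem for a partly clamped nonlinear plate [7, Section 4.6] makes the same assumption on the horizontal forces.

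Some restriction is unavoidable if solutions are sought by minimization. A strip compressed between two clamps can bend into a cylinder without stretching, so its energy is unbounded below beyond the Euler load. See Maddalena et al. [21] for examples of unbounded energies, and Lecumberry and Müller [20] for the role of developable deflections in stability. To the best of our knowledge, no general existence theorem for equilibria is available in this regime.

The same gap limits the control theory. Bock et al. studied the optimal control of plates with mixed boundary conditions [4] and with large vertical loads [5]. Recently, Riahi and Ghezal [24] treated clamped shallow shells under assumptions which make the state unique, and proposed the generalized equations as the next problem. For large lateral forces, the first question there is whether a given control has any state at all.

We answer this question affirmatively for a positive Poisson ratio, supports which exclude rigid vertical displacements, and a middle surface which satisfies the geometric boundary conditions. The mechanism goes back to Lamb [19] and to Fung and Wittrick [13]. A bent developable surface violates the moment condition at a free edge, so a stretched boundary layer must form. We turn this observation into an estimate valid for all solutions and approximate solutions, and use it in place of coercivity.

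Section 2 formulates the problem and describes the contributions. Section 3 gives preliminary results on developable surfaces. Section 4 reduces the equations and proves the stress estimate. Section 5 contains the existence theorems and an example showing their limits. Section 6 treats optimal control, and Section 7 concludes.

## 2. Problem formulation and contributions

Let $\omega\subset\mathbb R^2$ be a bounded connected open set with a Lipschitz boundary $\gamma$, outer normal $\nu$ and tangent $\tau$. The shell is supported on a closed set $\gamma_0\subset\gamma$, and $\gamma_2=\gamma\setminus\gamma_0$ is its free edge. It is clamped on a measurable set $\gamma_1\subset\gamma_0$ and held horizontally on a measurable set $\gamma_*\subset\gamma_0$. Either of these two sets may be empty. The spaces of vertical and horizontal displacements are

$$
\begin{aligned}
V&=\{\eta\in H^2(\omega)\mid \eta=0\text{ on }\gamma_0,\ \partial_\nu\eta=0\text{ a.e. on }\gamma_1\},\\
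U&=\{z\in H^1(\omega;\mathbb R^2)\mid z=0\text{ a.e. on }\gamma_*\}.
\end{aligned}
$$

With $\mu$ denoting the Poisson ratio, the bending moment and the bending form are

$$
M(\eta)=(1-\mu)D^2\eta+\mu\,\Delta\eta\,\mathrm{Id},\qquad a(\xi,\eta)=\int_\omega M(\xi):D^2\eta\,dx .
$$

We write $e(z)$ for the symmetric part of $\nabla z$. The membrane law $\mathbb C$ is a constant, symmetric, positive definite operator on symmetric matrices.

The data are the function $\theta\in V$ defining the middle surface, the vertical forces $v\in V^*$ and the horizontal forces $h\in U^*$. A plate corresponds to $\theta=0$. The forces may act both in $\omega$ and on $\gamma$. We look for $u\in U$ and the deformed surface $\xi\in V$ such that

$$
\begin{cases}
N=\mathbb C\big(e(u)+\tfrac12\nabla\xi\otimes\nabla\xi-\tfrac12\nabla\theta\otimes\nabla\theta\big),\\[2pt]
\displaystyle\int_\omega N:e(z)\,dx=\langle h,z\rangle&\text{for all }z\in U,\\[6pt]
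\displaystyle a(\xi-\theta,\eta)+\int_\omega N\nabla\xi\cdot\nabla\eta\,dx=\langle v,\eta\rangle&\text{for all }\eta\in V.
\end{cases}\tag{2.1}
$$

The field $N$ is the membrane stress. We call $h$ *balanced* if $\langle h,z\rangle=0$ whenever $z\in U$ and $e(z)=0$. This is necessary for (2.1), and it is automatic if $\gamma_*$ has positive length.

Our assumptions are

$$0<\mu<1,\tag{2.2}$$

$$V\text{ contains no nonzero affine function.}\tag{2.3}$$

Every material with positive Lamé constants satisfies (2.2). Condition (2.3) holds if $\gamma_1$ has positive length, or if $\gamma_0$ contains three noncollinear points.

The generalized Marguerre–von Kármán equations are a special case. Let $\omega$ be simply connected, let $\gamma_1$ be nonempty and relatively open, and take $\gamma_0=\overline{\gamma_1}$ and $\gamma_*=\emptyset$. Let $h$ have a density in $L^2(\gamma_1;\mathbb R^2)$, and let $2\mathbb C^{-1}N=(1+\mu)N-\mu(\operatorname{tr}N)\mathrm{Id}$. Then $N=\operatorname{cof}D^2\phi$ for an Airy function $\phi\in H^2(\omega)$. With $\zeta=\xi-\theta$ and $[\phi,\xi]=\operatorname{cof}D^2\phi:D^2\xi$, problem (2.1) becomes [8, 14]

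$$
\begin{cases}
\Delta^2\zeta=[\phi,\zeta+\theta]+v&\text{in }\omega,\\
\Delta^2\phi=-[\zeta,\zeta+2\theta]&\text{in }\omega,\\
\zeta=\partial_\nu\zeta=0&\text{on }\gamma_1,\\
M(\zeta)\nu\cdot\nu=\operatorname{div}M(\zeta)\cdot\nu+\partial_\tau(M(\zeta)\nu\cdot\tau)=0&\text{on }\gamma_2,\\
\phi=\phi_0,\quad\partial_\nu\phi=\phi_1&\text{on }\gamma,
\end{cases}\tag{2.4}
$$

where $\phi_0$ and $\phi_1$ are obtained by integrating $h$ along $\gamma$. Choosing $z=\eta\nabla\xi$ in (2.1) gives $\int_\omega N\nabla\xi\cdot\nabla\eta\,dx=-\int_\omega[\phi,\xi]\eta\,dx$. Thus a solution of (2.1) is a weak solution of (2.4) in the usual sense.

Our first contribution is the stress estimate (Theorem 4.3). Under (2.2)–(2.3), for each $\kappa>7/4$, every solution of (2.1) satisfies

$$
\|\xi\|_{H^2(\omega)}\le C\big(1+\|N\|_{L^2(\omega)}^{\kappa}\big),\tag{2.5}
$$

with $C$ uniform on bounded sets of data. No such inequality holds for general deflections, since they may be large and free of stress. What matters below is that $\kappa$ can be taken smaller than two.

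Our second and main contribution is Theorem 5.3. Under (2.2)–(2.3), problem (2.1) has a solution for every $\theta\in V$, every $v\in V^*$ and every balanced $h\in U^*$. At least one solution obeys a bound which depends on the data only through their size. Proposition 5.6 shows that this statement is false for $\mu=0$.

## 3. Preliminary results

We denote the norm of $H^2(\omega)$ by $\|\cdot\|$ and dual norms by $\|\cdot\|_*$. The norm of $L^2(D)$ is $\|\cdot\|_{0,D}$, and $D$ is omitted when $D=\omega$. The scalar product of $L^2(\omega)$ is $(\cdot,\cdot)_0$. Constants may depend on $\omega$, the boundary sets, $\mu$ and $\mathbb C$ without mention. Integration by parts and density give

$$
\int_D\operatorname{cof}D^2\varphi\,\nabla w\cdot\nabla w\,dx=-2\int_D\varphi\det D^2w\,dx\quad\text{for }w\in H^2(D),\ \varphi\in C_c^\infty(D).\tag{3.1}
$$

We need two known results.

**LEMMA 3.1.** *Let $D\subset\mathbb R^2$ be a bounded Lipschitz domain, and let $w\in H^2(D)$ satisfy $\det D^2w=0$ a.e. Then $w\in C^1(D)$. For each $x\in D$, the gradient $\nabla w$ is constant either near $x$, or on an open segment in $D$ which contains $x$ and has both ends on $\partial D$.*

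PROOF. See Pakzad [22], who extended a result of Kirchheim [17]. □

**LEMMA 3.2.** *Let $D\subset\mathbb R^2$ be open and connected. Let $Z\in H^1_{\rm loc}(D;\mathbb R^2)$ be quasiregular, that is, $|\nabla Z|^2\le K\det\nabla Z$ a.e. for some constant $K>0$. If $Z$ vanishes on a disc, then $Z=0$.*

PROOF. By the Stoilow factorization [1, Section 5.5], $Z$ is a holomorphic function composed with a homeomorphism. □

The next lemma is the only place where the positivity of $\mu$ is used. It says that a developable surface in equilibrium with a free edge is flat.

**LEMMA 3.3.** *Assume (2.2). Let $P$ be an open rectangle, and let $G\subset P$ be an open set such that $P\setminus G$ contains a disc. If $w\in H^2(G)$ satisfies $\det D^2w=0$ a.e. and*

$$\int_GM(w):D^2\eta\,dx=0\quad\text{for all }\eta\in C_c^\infty(P),$$

*then $D^2w=0$.*

PROOF. Define $E=\operatorname{cof}M(w)$ in $G$ and $E=0$ in $P\setminus G$. The hypothesis reads

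$$\partial_{22}E_{11}+\partial_{11}E_{22}-2\partial_{12}E_{12}=0\quad\text{in }\mathcal D'(P).$$

This is the Saint-Venant compatibility condition. Hence $E=e(Z)$ for some $Z\in H^1_{\rm loc}(P;\mathbb R^2)$; the $L^2$ case follows from the smooth case by mollification and Korn's inequality. After subtracting an infinitesimal rigid displacement, $Z$ vanishes on a disc in $P\setminus G$.

At almost every point of $G$, the matrix $D^2w$ has eigenvalues $k$ and $0$ for some $k$, so $E$ has eigenvalues $k$ and $\mu k$. Put $k=0$ outside $G$, and let $r=(\partial_1Z_2-\partial_2Z_1)/2$. Then

$$\det\nabla Z=\mu k^2+r^2,\qquad|\nabla Z|^2=(1+\mu^2)k^2+2r^2\le\frac2\mu\det\nabla Z .$$

Lemma 3.2 gives $Z=0$, and therefore $k=0$. □

**LEMMA 3.4.** *Let $w\in H^2(\omega)$ satisfy $\det D^2w=0$ a.e. and $w=0$ on $\gamma_0$. If the trace of $\nabla w$ is locally constant on $\gamma_2$, then $w$ is affine.*

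PROOF. Let $\Lambda$ be the countable set of values of this trace. Near a point $y\in\gamma_2$, there is an affine function $\ell$ with $\nabla\ell\in\Lambda$ such that $w-\ell$ and its gradient have zero trace. Extending $w$ by $\ell$ outside $\omega$ gives an $H^2$ function on a disc centred at $y$, with zero Hessian determinant. By Lemma 3.1, this extension is of class $C^1$. Hence $\nabla w(x)\to\nabla\ell$ as $x\to y$.

Now let $x\in\omega$ be a point near which $\nabla w$ is not constant, and take the segment given by Lemma 3.1. If one of its ends lies on $\gamma_2$, then $\nabla w(x)\in\Lambda$. Otherwise both ends lie on $\gamma_0$. Since $w\in C(\overline\omega)$ is affine along the segment, we then have $w(x)=0$.

The gradient of a Sobolev function vanishes a.e. on each of its level sets. Thus $\nabla w=0$ a.e. on $\{w=0\}$, and $D^2w=0$ a.e. on $\{\nabla w\in\Lambda\cup\{0\}\}$. It follows that $D^2w=0$ a.e. in $\omega$. □

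## 4. Reduced Marguerre–von Kármán equation

### 4.1. Cubic operator equation

We eliminate the horizontal displacement, following the idea of Berger [3]. Equip the symmetric $L^2$ matrix fields with the scalar product

$$(S,S')_{\mathbb C}=2\int_\omega\mathbb C^{-1}S:S'\,dx,$$

whose norm $\|\cdot\|_{\mathbb C}$ is equivalent to $\|\cdot\|_0$. By Korn's inequality, $\mathbb Ce(U)$ is a closed subspace. Its orthogonal complement is

$$\mathcal S=\Big\{S\ \Big|\ \int_\omega S:e(z)\,dx=0\text{ for all }z\in U\Big\}.$$

For $\xi,\eta\in H^2(\omega)$, let $B(\xi,\eta)$ be the orthogonal projection of $\frac14\mathbb C(\nabla\xi\otimes\nabla\eta+\nabla\eta\otimes\nabla\xi)$ onto $\mathcal S$. Then

$$(B(\xi,\eta),S)_{\mathbb C}=\int_\omega S\nabla\xi\cdot\nabla\eta\,dx\quad\text{for all }S\in\mathcal S.$$

In particular, $B$ is continuous for the $W^{1,4}$ norm. If $\varphi\in C_c^\infty(\omega)$, then $\operatorname{cof}D^2\varphi\in\mathcal S$, and (3.1) gives

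$$
-2\int_\omega\varphi\det D^2\xi\,dx=(B(\xi,\xi),\operatorname{cof}D^2\varphi)_{\mathbb C}.\tag{4.1}
$$

For balanced $h$, there is a unique $\sigma_h\in\mathbb Ce(U)$ with $\int_\omega\sigma_h:e(z)\,dx=\langle h,z\rangle$ for all $z\in U$, and $\|\sigma_h\|_0\le C\|h\|_*$. By orthogonal decomposition, the first two equations of (2.1) hold for some $u\in U$ if and only if

$$N=N(\xi):=\sigma+B(\xi,\xi),\qquad\text{where }\sigma=\sigma_h-B(\theta,\theta).\tag{4.2}$$

Put $f=v+a(\theta,\cdot)\in V^*$. Problem (2.1) is then equivalent to

$$
A(\xi)=f,\qquad\text{where }\langle A(\xi),\eta\rangle=a(\xi,\eta)+\int_\omega(\sigma+B(\xi,\xi))\nabla\xi\cdot\nabla\eta\,dx.\tag{4.3}
$$

In the study of (4.3), we allow $\sigma$ to be any symmetric $L^2$ field and $f$ any element of $V^*$. The operator $A:V\to V^*$ is the derivative of the even functional

$$
I_0(\xi)=\tfrac12Q(\xi)+\tfrac14\|B(\xi,\xi)\|_{\mathbb C}^2,\qquad Q(\xi)=a(\xi,\xi)+\int_\omega\sigma\nabla\xi\cdot\nabla\xi\,dx .
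$$

**LEMMA 4.1.** *Let $0\le\mu<1$ and $\|\sigma\|_0\le R$.*

(i) *There are constants $c>0$ and $C=C(R)$ such that, for all $\xi\in V$,*

$$Q(\xi)\ge c\|\xi\|^2-C\|\xi\|_0^2,\qquad\|\xi\|\le C(\|\xi\|_0+\|A(\xi)\|_*).\tag{4.4}$$

(ii) *There is a finite-dimensional subspace $V_R\subset V$, independent of $\sigma$, such that $Q\ge0$ on $V_R^\perp$.*

(iii) *If $\xi_n\rightharpoonup\xi$ in $V$, then $B(\xi_n,\xi_n)\to B(\xi,\xi)$ and $A(\xi_n)\rightharpoonup A(\xi)$. If moreover $A(\xi_n)$ converges in norm, then $\xi_n\to\xi$.*

PROOF. The embedding $H^2(\omega)\subset W^{1,4}(\omega)$ is compact, and $a(\xi,\xi)\ge(1-\mu)\|D^2\xi\|_0^2$. Ehrling's lemma gives the first inequality in (4.4). The second follows because $\langle A(\xi),\xi\rangle\ge Q(\xi)$.

By the compactness of $V\subset L^2(\omega)$, we have $C\|\xi\|_0^2\le c\|\xi\|^2$ on the orthogonal complement of some finite-dimensional subspace. This proves (ii).

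In (iii), $\xi_n\to\xi$ in $W^{1,4}(\omega)$, so $B(\xi_n,\xi_n)$ and the integral term of $A(\xi_n)$ converge in norm. If $A(\xi_n)$ also converges in norm, then $a(\xi_n,\xi_n-\xi)\to0$, whence $\xi_n\to\xi$. □

### 4.2. Curvature near a free edge

We next prove a quantitative form of Lemma 3.3. Let $\psi:\mathbb R\to\mathbb R$ be $L$-Lipschitz. For $t\in\mathbb R$ and $d>0$, put

$$
\begin{aligned}
P_d(t)&=\{x\mid |x_1-t|<d,\ |x_2-\psi(t)|<(L+1)d\},\\
G_d(t)&=\{x\in P_d(t)\mid x_2>\psi(x_1)\}.
\end{aligned}
$$

We omit $t$ when it is fixed. After translation and dilation to $d=1$, the domains $G_d$ have a Lipschitz character which depends only on $L$. Their Sobolev–Poincaré constants and the norms of their $H^2$ extension operators [25, Chapter VI] are therefore bounded in terms of $L$.

**LEMMA 4.2.** *Assume (2.2). For every $\varepsilon>0$, there is a constant $C_\varepsilon=C(\varepsilon,L,\mu)$ with the following property. Suppose that $w\in H^2(G_d)$ and $\alpha,\beta\ge0$ satisfy*

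$$\Big|\int_{G_d}M(w):D^2\eta\,dx\Big|\le\alpha\|D^2\eta\|_{0,P_d}\quad\text{for all }\eta\in H_0^2(P_d),\tag{4.5}$$

$$\Big|\int_{G_d}\varphi\det D^2w\,dx\Big|\le\beta\|D^2\varphi\|_{0,G_d}\quad\text{for all }\varphi\in C_c^\infty(G_d).\tag{4.6}$$

*Then*

$$\|D^2w\|_{0,G_{d/2}}^2\le\varepsilon\|D^2w\|_{0,G_d}^2+C_\varepsilon(\alpha^2+d^{-1}\beta).$$

PROOF. We may take $t=\psi(t)=0$. Replacing $w(x)$ by $w(dx)$ multiplies $\alpha$, $\beta$ and the $L^2$ norms of $D^2w$ by $d$. Hence we may also take $d=1$. Write $P=P_1$.

Suppose that the statement fails for some $\varepsilon$. By homogeneity, there are functions $\psi_n$, with associated domains $G_d^n$, and $w_n,\alpha_n,\beta_n$ satisfying (4.5)–(4.6), such that

$$\|D^2w_n\|_{0,G_1^n}=1,\qquad\|D^2w_n\|^2_{0,G^n_{1/2}}>\varepsilon,\qquad\alpha_n\to0,\qquad\beta_n\to0.\tag{4.7}$$

After subtracting affine functions, we extend the $w_n$ to a bounded sequence in $H^2(P)$. Along a subsequence, $\psi_n\to\psi$ uniformly on $[-1,1]$, and $w_n\to w$ weakly in $H^2(P)$ and strongly in $H^1(P)$. Let $G$ be the part of $P$ above the graph of $\psi$. The characteristic functions of $G_1^n$ converge a.e. to that of $G$.

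Passing to the limit in (4.5) gives $\int_GM(w):D^2\eta\,dx=0$ for all $\eta\in C_c^\infty(P)$. Each $\varphi\in C_c^\infty(G)$ is supported in $G_1^n$ for large $n$. Thus (4.6) and (3.1) give $\det D^2w=0$ in $G$. By Lemma 3.3, $w$ is affine in $G$. Subtracting this affine function from every $w_n$, we obtain $\|w_n\|_{H^1(G_1^n)}\to0$.

Take $\chi\in C_c^\infty(P)$ with $\chi\ge0$ and $\chi=1$ on $P_{1/2}$. The choice $\eta=\chi w_n$ in (4.5) yields

$$(1-\mu)\|D^2w_n\|^2_{0,G^n_{1/2}}\le\int_{G_1^n}\chi M(w_n):D^2w_n\,dx\le C\big(\alpha_n+\|w_n\|_{H^1(G_1^n)}\big)\to0 .$$

This contradicts (4.7). □

### 4.3. Stress estimate

**THEOREM 4.3.** *Assume (2.2)–(2.3), and let $\kappa>7/4$ and $R>0$. There is a constant $C=C(\kappa,R)$ such that, whenever $\|\sigma\|_0\le R$, $\xi\in V$ and $\|A(\xi)\|_*\le R$,*

$$\|\xi\|\le C+\|B(\xi,\xi)\|_{\mathbb C}^{\kappa}.\tag{4.8}$$

PROOF.

(i) Suppose that (4.8) fails. Then there are sequences $\sigma_n$ and $\xi_n$ satisfying the hypotheses, such that

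$$s_n=\|\xi_n\|\to\infty,\qquad\|S_n\|_{\mathbb C}\le s_n^{1/\kappa},\qquad\text{where }S_n=B(\xi_n,\xi_n).$$

Along a subsequence, $\xi_n/s_n\rightharpoonup w$ in $V$. The second inequality in (4.4) shows that $w\ne0$. Also $B(w,w)=\lim s_n^{-2}S_n=0$, so $\det D^2w=0$ by (4.1).

We shall prove that the trace of $\nabla w$ is locally constant on $\gamma_2$. Lemma 3.4 then shows that $w$ is a nonzero affine function in $V$, which contradicts (2.3).

Fix a point of $\gamma_2$. In suitable Cartesian coordinates, a boundary arc around it is the graph of an $L$-Lipschitz function $\psi$ over an open interval $T$. We take $T$ and $\bar d\le\min\{1,|T|\}$ so small that, for $t\in T$ and $d\le\bar d$,

$$P_d(t)\cap\omega=G_d(t),\qquad\overline{P_d(t)}\cap\gamma_0=\emptyset .$$

From now on we drop the index $n$. All constants are independent of $n$, $t$ and $d$.

(ii) We verify (4.5)–(4.6) for $\xi$ on $G_d=G_d(t)$. By (4.1), inequality (4.6) holds with

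$$\beta=C\|S\|_{0,G_d}.\tag{4.9}$$

Let $g\in V$ represent $A(\xi)$ in the $H^2$ scalar product, so that $\|g\|\le R$. A function $\eta\in H_0^2(P_d)$, extended by zero and restricted to $\omega$, belongs to $V$. Hence

$$\int_{G_d}M(\xi):D^2\eta\,dx=(g,\eta)_{H^2(G_d)}-\int_{G_d}\sigma\nabla\xi\cdot\nabla\eta\,dx-\int_{G_d}S\nabla\xi\cdot\nabla\eta\,dx.$$

The first term on the right is at most $C\|g\|_{H^2(G_d)}\|D^2\eta\|_{0,P_d}$ in absolute value. The second is at most

$$\|\sigma\|_{0,G_d}\|\nabla\xi\|_{L^8(\omega)}\|\nabla\eta\|_{L^{8/3}(P_d)}\le Cd^{3/4}s\,\|\sigma\|_{0,G_d}\|D^2\eta\|_{0,P_d}.$$

For the third, let $q$ be the mean of $\nabla\xi$ over $G_d$. Since $\eta q\in U$ and $S\in\mathcal S$, we have $\int_{G_d} Sq\cdot\nabla\eta\,dx=0$. The third term is therefore at most

$$\|S\|_0\|\nabla\xi-q\|_{L^4(G_d)}\|\nabla\eta\|_{L^4(P_d)}\le Cd\,s^{1/\kappa}\|D^2\xi\|_{0,G_d}\|D^2\eta\|_{0,P_d}.$$

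Thus (4.5) holds with

$$\alpha^2=C\big(d^2s^{2/\kappa}\|D^2\xi\|_{0,G_d}^2+d^{3/2}s^2\|\sigma\|_{0,G_d}^2+\|g\|_{H^2(G_d)}^2\big).\tag{4.10}$$

(iii) We now show that the curvature is small in a thin layer along the arc. Since $\kappa>7/4$, we can fix a number $b$, and then an integer $j\ge1$, such that

$$b>\frac1\kappa,\qquad\frac{5b}2+\frac1\kappa<2,\qquad j\Big(b-\frac1\kappa\Big)>\frac1\kappa.\tag{4.11}$$

Apply Lemma 4.2 with $8\varepsilon=2^{-j}$. Put $d_0=\delta s^{-1/\kappa}$, where $\delta>0$ is so small that $C_\varepsilon C\delta^2\le\varepsilon$ for the constant $C$ in (4.10). For large $s$, we have $d_0\le\bar d$. For $d\le d_0$, relations (4.9)–(4.10) then give

$$
\|D^2\xi\|^2_{0,G_{d/2}}\le2\varepsilon\|D^2\xi\|^2_{0,G_d}+C\big(d^{3/2}s^2\|\sigma\|^2_{0,G_d}+\|g\|^2_{H^2(G_d)}+d^{-1}\|S\|_{0,G_d}\big).\tag{4.12}
$$

Define

$$m(d)=d^{-2}\int_T\|D^2\xi\|^2_{0,G_d(t)}\,dt .$$

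By Fubini's theorem, $\int_T\|F\|^2_{0,G_d(t)}\,dt\le2d\|F\|_0^2$ for every $F\in L^2(\omega)$. In particular, $m(d_0)\le Cs^2/d_0$. With the Cauchy–Schwarz inequality, it also gives $\int_T\|S\|_{0,G_d(t)}\,dt\le Cd^{1/2}s^{1/\kappa}$. Integrating (4.12) over $T$, we find

$$m(d/2)\le2^{-j}m(d)+C\rho(d),\qquad\text{where }\rho(d)=d^{1/2}s^2+d^{-1}+d^{-5/2}s^{1/\kappa}.$$

Since $\rho(2d)\le\sqrt2\,\rho(d)$ and $2^{-j}\sqrt2<1$, iteration gives

$$m(d)\le C(d/d_0)^j\,s^2/d_0+C\rho(d)\quad\text{for }d=2^{-i}d_0,\ i\ge1 .$$

For large $s$, choose such a $d$ with $s^{-b}\le d<2s^{-b}$. By (4.11),

$$s^{-2}m(d)\to0\quad\text{as }s\to\infty.\tag{4.13}$$

(iv) With this $d$, consider the averaged slope

$$p(t)=\frac1{sd}\int_0^d\nabla\xi(t,\psi(t)+r)\,dr,\qquad t\in T.$$

For $0<r<d$, the point $(t,\psi(t)+r)$ lies in $G_d(t')$ whenever $|t'-t|<d$. These values $t'\in T$ form a set of measure at least $d$. Therefore

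$$\|p'\|_{0,T}^2\le\frac C{s^2d}\int_T\int_0^d|D^2\xi(t,\psi(t)+r)|^2\,dr\,dt\le Cs^{-2}m(d),$$

which tends to zero by (4.13). The $L^2(T)$ distance from $p$ to the trace of $\nabla\xi/s$ is at most $Cd^{1/2}$. That trace converges in $L^2(T)$ to the trace of $\nabla w$. Hence the trace of $\nabla w$ is constant on the arc, as required. □

In view of (4.2), Theorem 4.3 implies (2.5).

## 5. Existence of solutions for large forces

### 5.1. General existence result

In this subsection, we assume (2.2)–(2.3), fix $R\ge1$, and let $\|\sigma\|_0\le R$ and $\|f\|_*\le R$. Put

$$I_t(\xi)=I_0(\xi)-t\langle f,\xi\rangle,\qquad0\le t\le1.$$

The functional $I_1$ is the reduced energy, and its critical points are the solutions of (4.3). We write $\nabla I_t$ for the gradient in $V$.

**LEMMA 5.1.** *There is a constant $C_1=C_1(R)$ such that, for all $t\in[0,1]$,*

$$\|\xi\|\le C_1(1+|I_t(\xi)|)\quad\text{whenever }\|\nabla I_t(\xi)\|\le1.\tag{5.1}$$

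*Consequently, $I_t$ satisfies the Palais–Smale condition at every level.*

PROOF. Let $S=B(\xi,\xi)$. The quadratic terms cancel in the identity

$$2\langle I_t'(\xi),\xi\rangle-4I_t(\xi)=\|S\|_{\mathbb C}^2+2t\langle f,\xi\rangle .$$

Hence $\|S\|_{\mathbb C}^2\le4|I_t(\xi)|+2(R+1)\|\xi\|$. Since $\|A(\xi)\|_*\le R+1$, Theorem 4.3 with $\kappa=15/8$ gives

$$\|\xi\|\le C+\big(4|I_t(\xi)|+2(R+1)\|\xi\|\big)^{15/16}.$$

Young's inequality yields (5.1). Thus Palais–Smale sequences are bounded, and Lemma 4.1(iii) provides convergent subsequences. □

We next compare the sublevel sets of $I_1$ with those of the even functional $I_0$, by the method of Bolle [6]. Let $\Theta$ be the time-one map of the equation $y'=RC_1(1+|y|)$. It is an increasing homeomorphism of $\mathbb R$, and $\Theta(y)>y$.

**LEMMA 5.2.** *There are maps $F_t,\widetilde F_t:V\to V$, jointly continuous in $t\in[0,1]$ and $\xi\in V$, such that $F_0=\widetilde F_0=\mathrm{id}$ and*

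$$I_t(F_t(\xi))\le\Theta(I_0(\xi)),\qquad I_0(\widetilde F_t(\xi))\le\Theta(I_t(\xi)).$$

PROOF. For $0\le r\le t$, let $\ell(r)=r$ or $\ell(r)=t-r$, and solve

$$x'(r)=-2R(1+\|x\|)\frac{\nabla I_{\ell(r)}(x)}{1+\|\nabla I_{\ell(r)}(x)\|},\qquad x(0)=\xi .$$

The right-hand side is Lipschitz on bounded sets and grows at most linearly. The solution therefore exists on $[0,t]$ and depends continuously on $(t,\xi)$. The function $y(r)=I_{\ell(r)}(x(r))$ satisfies

$$y'\le R\|x\|-2R(1+\|x\|)\frac{\|\nabla I_{\ell}(x)\|^2}{1+\|\nabla I_{\ell}(x)\|}.$$

If $\|\nabla I_\ell(x)\|\ge1$, then $y'\le0$. Otherwise, (5.1) gives $y'\le RC_1(1+|y|)$. By comparison, $y(t)\le\Theta(y(0))$. Define $F_t(\xi)$ and $\widetilde F_t(\xi)$ as $x(t)$ for the first and second choice of $\ell$, respectively. □

We can now prove the main theorem. The extension of odd maps used below comes from the perturbation theory of Bahri and Berestycki [2] and Struwe [26].

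**THEOREM 5.3.** *Assume (2.2)–(2.3). Then problem (2.1) has a solution for every $\theta\in V$, every $v\in V^*$ and every balanced $h\in U^*$. Moreover, for each $R_0>0$ there is a constant $C(R_0)$ such that, whenever*

$$\|\theta\|+\|v\|_*+\|h\|_*\le R_0,$$

*at least one solution satisfies $\|\xi\|+\|N\|_0\le C(R_0)$.*

PROOF. Choose $R=R(R_0)\ge1$ bounding $\|\sigma\|_0$ and $\|f\|_*$. Let $V_R$ be given by Lemma 4.1(ii). Enlarging it if necessary, we may assume that $k=\dim V_R\ge1$. Define levels $c_0<\dots<c_k$ by

$$c_k=-1,\qquad c_{i+1}=\Theta(\Theta(c_i)).$$

We claim that $I_1$ has a critical value in the interval $K=[\Theta^{-1}(c_0),\Theta(0)]$. This interval depends only on $R$, so the theorem follows from the claim, (5.1) and (4.2).

(i) Suppose that the claim is false. By the Palais–Smale condition, $\|\nabla I_1\|$ has a positive lower bound on $I_1^{-1}(K)$. Run the flow of $-\nabla I_1/(1+\|\nabla I_1\|)$ for a sufficiently long fixed time. This gives a homotopy $H_r$, $0\le r\le1$, which starts at the identity, does not increase $I_1$, and satisfies

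$$H_1(\{I_1\le\Theta(0)\})\subset\{I_1\le\Theta^{-1}(c_0)\}.$$

Put $\Psi=\widetilde F_1\circ H_1\circ F_1$. By Lemma 5.2,

$$\Psi(\{I_0\le0\})\subset\{I_0\le c_0\}.\tag{5.2}$$

The maps $\widetilde F_t\circ F_t$, followed by the maps $\widetilde F_1\circ H_r\circ F_1$, form a homotopy $\Psi_r$ from the identity to $\Psi$ such that

$$I_0(\Psi_r(\xi))\le\Theta(\Theta(I_0(\xi)))\quad\text{for all }\xi\in V.\tag{5.3}$$

(ii) We construct continuous odd maps $g_i:\mathbb S^i\to\{I_0\le c_i\}$ for $i=0,\dots,k$, where $\mathbb S^i$ is the unit sphere of $\mathbb R^{i+1}$. Since $I_0$ is even, (5.2) allows us to take $g_0(\pm1)=\pm\Psi(0)$.

Suppose that $g_i$ is given, with $i<k$. By (5.3), it is homotopic to $\Psi\circ g_i$ within $\{I_0\le c_{i+1}\}$. For $0\le r\le1$, we have $I_0(r\xi)\le r^2I_0(\xi)$, so $rg_i$ takes values in $\{I_0\le0\}$. By (5.2), the maps $\Psi\circ(rg_i)$ contract $\Psi\circ g_i$ to a point within $\{I_0\le c_0\}$.

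Hence $g_i$ extends to a continuous map from the upper hemisphere of $\mathbb S^{i+1}$ into $\{I_0\le c_{i+1}\}$. Extending it by oddness defines $g_{i+1}$.

(iii) By the Borsuk–Ulam theorem, the orthogonal projection of $g_k$ onto the $k$-dimensional space $V_R$ vanishes at some point of $\mathbb S^k$. The value $\xi$ of $g_k$ at this point lies in $V_R^\perp$. Thus $I_0(\xi)\ge Q(\xi)/2\ge0$, which contradicts $I_0(\xi)\le c_k=-1$. □

**COROLLARY 5.4.** *Let $\omega$ be a bounded simply connected Lipschitz domain, let $\gamma_1\subset\gamma$ be nonempty and relatively open, and let $0<\mu<1$. Let $\theta\in H^2(\omega)$ satisfy $\theta=\partial_\nu\theta=0$ on $\gamma_1$. Then the generalized Marguerre–von Kármán equations (2.4) have a weak solution for every $v\in L^2(\omega)$ and every $h\in L^2(\gamma_1;\mathbb R^2)$ with zero resultant and zero moment.*

PROOF. These data satisfy the assumptions of Theorem 5.3. □

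Taking instead $\theta=0$ and $\gamma_*=\gamma_1$ in Theorem 5.3 gives existence for the partly clamped nonlinear plate under horizontal forces of any size.

### 5.2. Completely free shells

Without supports, (2.3) can be replaced by a condition on the horizontal forces. Let $e_1,e_2$ be the coordinate vectors.

**THEOREM 5.5.** *Assume (2.2), and let $\gamma_0=\emptyset$ and $\theta\in H^2(\omega)$. Suppose that $h$ is balanced, that $\langle v,1\rangle=0$, and that the matrix $\Sigma=(\langle h,x_je_i\rangle)_{i,j}$ is invertible. Then (2.1) has a solution.*

PROOF. The functionals $I_t$ are invariant under the addition of constants. We therefore work in the subspace of $H^2(\omega)$ of functions with zero mean, with $\sigma$ fixed. This subspace is the orthogonal complement of the constants, so the identity defining $g$ in the proof of Theorem 4.3 holds for all test functions in $H^2(\omega)$.

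Assumption (2.3) was used only to exclude a nonzero affine limit $w$ in that proof. Let $\eta$ be affine, with gradient $q$. For $S\in\mathcal S$,

$$\int_\omega S\nabla\xi\cdot q\,dx=\int_\omega S:e(\xi q)\,dx=0.$$

Hence $\langle A(\xi_n),\eta\rangle=\int_\omega\sigma_h\nabla\xi_n\cdot q\,dx$. Divide by $s_n$ and pass to the limit. Since $\int_\omega\sigma_h\,dx=\Sigma$ and $q$ is arbitrary, we obtain $\Sigma\nabla w=0$. Thus $w$ is a constant with zero mean, which contradicts $w\ne0$. The arguments of Section 5.1 now apply unchanged. □

### 5.3. A compressed strip

Let $\omega=(0,2\pi)\times(0,1)$, and let $\gamma_0=\gamma_1$ consist of the sides $x_1=0$ and $x_1=2\pi$. Take $\gamma_*=\emptyset$, $\theta=0$ and

$$h=-\lambda\nu\ \text{ on }\gamma_1,\qquad v=\varepsilon w,\qquad w=1-\cos x_1,\qquad\varepsilon>0.$$

Then $\sigma=-\lambda e_1\otimes e_1$.

**PROPOSITION 5.6.**

(i) *Let $0\le\mu<1$, and fix $\varepsilon$. For $\lambda\ge1$, the energy $I_1$ is unbounded below. For $0\le\lambda<1$, it has minimizers, and their norms tend to infinity as $\lambda\to1$.*

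(ii) *Let $\mu=0$ and $\lambda=1$. There is a constant $c>0$, independent of $\varepsilon$, such that every solution satisfies $\|\xi\|\ge c/\varepsilon$.*

PROOF. The field $\nabla w\otimes\nabla w$ belongs to $e(U)$, so $B(w,w)=0$. For $\eta\in V$, the function $\partial_1\eta(\cdot,x_2)$ has zero mean and vanishes at both ends. Wirtinger's inequality gives

$$\|\partial_1\eta\|_0\le\|\partial_{11}\eta\|_0,\tag{5.4}$$

with equality only if $\eta$ is the product of $w$ and a function of $x_2$.

(i) A computation gives

$$I_1(sw)=\tfrac\pi2(1-\lambda)s^2-3\pi\varepsilon s.\tag{5.5}$$

This proves the first assertion. Now let $0\le\lambda<1$. Suppose that $I_1(\xi_n)$ is bounded above, that $s_n=\|\xi_n\|\to\infty$, and that $\xi_n/s_n\rightharpoonup z$. Dividing by $s_n^4$ gives $B(z,z)=0$, so $\det D^2z=0$. Dividing by $s_n^2$ and using (4.4) gives $z\ne0$ and $Q(z)\le0$.

However, $a(z,z)=\|D^2z\|_0^2$ when $\det D^2z=0$, so (5.4) gives $Q(z)\ge(1-\lambda)\|D^2z\|_0^2>0$. Hence $I_1$ is coercive and has a minimizer. By (5.5), the minimum tends to $-\infty$ as $\lambda\to1$. The minimizers therefore leave every bounded set.

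(ii) By (5.4), the form $Q(\eta)=\|D^2\eta\|_0^2-\|\partial_1\eta\|_0^2$ is nonnegative, and its kernel is $\mathbb Rw$. By (4.4) and compactness, $Q(\eta)\ge c\|\eta\|^2$ whenever $(\eta,w)_0=0$.

Write a solution as $\xi=sw+\eta$ with $(\eta,w)_0=0$. Since $A(sw)=0$, we have $\eta\ne0$. Put $X=sB(w,\eta)$ and $Y=B(\eta,\eta)$. Testing (4.3) with $\eta$ gives

$$c\|\eta\|^2\le Q(\eta)=-(2X+Y,X+Y)_{\mathbb C}\le\tfrac18\|Y\|_{\mathbb C}^2\le C\|\eta\|^4.$$

Thus $Q(\eta)$ has a positive lower bound independent of $\varepsilon$. Testing with $\xi$ gives $Q(\eta)\le\varepsilon(w,\xi)_0\le C\varepsilon\|\xi\|$, which proves (ii). □

Part (i) shows that Theorem 5.3 cannot be obtained by minimization, and that its bound cannot hold for all solutions. Part (ii) shows that its bound fails for $\mu=0$.

## 6. Optimal control without uniqueness of the state

### 6.1. Existence of an optimal control

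Assume (2.2)–(2.3), and fix $\theta\in V$ and a balanced $h\in U^*$. Let $\mathcal V_{ad}\subset L^2(\omega)$ be nonempty, closed and convex. For given $L^2$ targets $\xi_d$ and $N_d$, put

$$J(\xi)=\frac{\alpha_1}2\|\xi-\xi_d\|_0^2+\frac{\alpha_2}2\|N(\xi)-N_d\|_0^2,$$

where $\alpha_1,\alpha_2\ge0$ and $\alpha_1+\alpha_2>0$. A control may have several states, so we minimize over pairs. With $\alpha_3>0$, the problem is

$$
\begin{cases}
\text{minimize }J(\xi)+\dfrac{\alpha_3}2\|v\|_0^2\text{ over }(v,\xi)\in\mathcal V_{ad}\times V,\\[4pt]
\text{subject to }A(\xi)=v+a(\theta,\cdot).
\end{cases}\tag{6.1}
$$

**THEOREM 6.1.** *Under these assumptions, every admissible control has a state, and problem (6.1) has a solution.*

PROOF. The first assertion is Theorem 5.3. Let $(v_n,\xi_n)$ be a minimizing sequence. Then $v_n$ is bounded in $L^2(\omega)$. The states are bounded in $V$, by (4.4) if $\alpha_1>0$ and by (2.5) if $\alpha_2>0$. By Lemma 4.1(iii), the weak limit of a subsequence is feasible, and $J(\xi_n)$ converges to its value at the limit. The weak lower semicontinuity of $\|\cdot\|_0$ completes the proof. □

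### 6.2. Necessary optimality condition

The derivative $A'(\xi)$ is symmetric. It is a compact perturbation of an isomorphism, and hence a Fredholm operator, but it may be singular. The standard multiplier argument gives the following condition. For finer results at singular states of semilinear second-order equations, see Vexler [27].

**THEOREM 6.2.** *Under the assumptions of Theorem 6.1, let $(v^*,\xi^*)$ solve (6.1). There is a nonzero pair $(p_0,p)\in\{0,1\}\times V$ such that*

$$
\begin{cases}
A'(\xi^*)p=p_0J'(\xi^*),\\
(p+p_0\alpha_3v^*,v-v^*)_0\ge0\quad\text{for all }v\in\mathcal V_{ad}.
\end{cases}
$$

*If $A'(\xi^*)$ is injective, or if $v^*$ is an interior point of $\mathcal V_{ad}$, then $p_0=1$.*

PROOF. Consider the convex cone

$$\mathcal K=\{A'(\xi^*)\eta-r(v-v^*)\mid\eta\in V,\ r\ge0,\ v\in\mathcal V_{ad}\}\subset V^*.$$

The equality $\mathcal K=V^*$ is the regularity condition of Zowe and Kurcyusz [28]. When it holds, their multiplier theorem gives the system with $p_0=1$.

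Otherwise, the image of $\mathcal K$ in the finite-dimensional cokernel of $A'(\xi^*)$ is a proper convex cone, so it lies in a closed half-space. Hence there is a nonzero $p\in V$ such that $\langle g,p\rangle\le0$ for all $g\in\mathcal K$. This is the system with $p_0=0$. Under either additional hypothesis, that system forces $p=0$, so this case cannot occur. □

## 7. Conclusions and commentary

Under assumptions (2.2)–(2.3), and for $\theta\in V$, a Marguerre–von Kármán shell has an equilibrium under all dead forces whose horizontal part is balanced. A large deflection in equilibrium must produce a large membrane stress, because the free edge is incompatible with developable bending. This gives compactness even where the energy is unbounded below. The equilibrium is found by a topological argument, and we claim neither its stability nor its uniqueness.

Several questions remain open. We do not know the best exponent in (2.5); the boundary layer of [13, 19] suggests $4/3$. For $\mu=0$, Proposition 5.6 excludes bounded solvability, but it does not decide whether very large solutions exist. Finally, the condition $\theta\in V$ is what makes the energy the sum of an even functional and a linear one. Middle surfaces which do not satisfy the geometric boundary conditions require a further argument.
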